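# Retries, Repeat Orders, or Bribable Witnesses: A Tight Bound on Escrows for Physical Goods under Auxiliary Contract Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice orders a physical good from Bob and pays through an escrow contract. Goharshady showed that, if both are rational, Bob can use auxiliary contracts to get paid without shipping. His argument treats this sale as their last dealing. We determine how far it extends when further trade is possible.

We consider $n\ge2$ risk-neutral parties who all observe delivery: Alice, Bob and $n-2$ bribable witnesses. They use a public sequential ledger whose contracts terminate and can read earlier contracts, but not later ones. Let $S_1$ and $S_0$ be the gains from trade that follow a shipment made and a shipment withheld. If Bob moves first after each shipping decision, the largest shipping cost enforceable in subgame-perfect equilibrium is $S_1+(n-1)S_0$. We give an attack that imposes this bound on all contracts of the model, and an escrow that attains it.

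In particular, under this timing, two parties can trade a single indivisible good of cost $c$ and value $v$ if and only if $c\le\beta(v-c)$, provided that a failed sale can be retried indefinitely with discount factor $\beta$. For repeated sales, whoever moves first, contracts multiply the enforcement power of future trade by exactly $n$.

## I. Introduction

***Escrow and Extortion.*** A smart contract cannot see whether a parcel has arrived. An escrow for a physical good must therefore ask the buyer, Alice, and the seller, Bob, and it typically burns money when they disagree. Goharshady [1] gave a general attack on such escrows. Bob locks a large deposit in auxiliary contracts that bind him to claim delivery, and a rational Alice then gives in. Goharshady concluded that a sale must involve irrational parties, extortion, or a third party.

***Future Trade.*** This argument counts only the money moved by one sale. However, if Bob withholds the good, then he still has it and Alice still wants it. The two may also expect later orders. These future gains can reward Alice for resisting. An auxiliary contract cannot simply take control of them, because it cannot verify a future shipment either.

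How much can such gains enforce? With voluntary payments alone, a shipment can cost no more than the surplus that follows it. This is the standard constraint of relational contracting [7]. With an escrow but no auxiliary contracts there is no limit, since an arbitrarily large sum can be made to depend on Alice's word. We find the limit when escrows and auxiliary contracts are both available.

***Witnesses.*** We also allow third parties who are not trusted. A *witness* sees whether the good is delivered, but cares only about money. He will lie or take a bribe whenever it pays.

***Earlier Work on Escrows.*** Asgaonkar and Krishnamachari [2] treat digital goods that the contract can check. Schwartzbach [3] treats physical goods with the help of an arbiter. Using the commitment model of [4], Landis and Schwartzbach [5] show that, of these two escrows, only the one with the arbiter resists side contracts by both parties. Salizzoni et al. [6] use refundable deposits to restore cooperation in finitely repeated games. In our setting, no deposit helps over a bounded horizon (Corollary 1).

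***Earlier Work on Future Trade.*** Pitchford and Snyder [8] overcome hold-up by gradual investment. Che and Sákovics [9] show that the option to invest later creates incentives to invest now, which is the closest precedent for our use of retries. The interplay of formal contracts and relationships is studied in [10], [11], and extortion within relationships in [12]. To our knowledge, no earlier work bounds the trade that escrows can support when the parties both have a future and can attack with contracts of their own.

We borrow three devices. Binding a party by a deposit comes from [1]. Large promises that are never paid in equilibrium come from $k$-implementation [13] and the $P+\varepsilon$ attack [14]. Making a briber match one reward separately for each observer appears in Chainlink's staking design [15], where a second tier of oracles adjudicates. We have no adjudicator.

***Our Contribution.*** We work in the perfect-information model of Section II, where contracts terminate and cannot read later contracts. The positive results assert that an equilibrium exists. The negative results hold for all equilibria.

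- We give a *takeover attack* on any collection of contracts, including long-term ones that span many shipments. If Bob moves first after each shipping decision, as in [1], it limits the cost of a shipment to $S_1+(n-1)S_0$ (Theorem 1).
- We construct an escrow that attains this bound under the same timing (Theorem 2). When $S_0\le S_1$, it attains the bound even if any party may attack before the shipment or between any two votes.
- A single good with unlimited retries can be sold if and only if $c\le(n-1)\beta(v-c)$, provided that Bob moves first. For two patient parties, this says that the good is worth more than twice its cost. If another party moves first, the good cannot be sold (Corollary 2).
- Repeated sales are sustainable if and only if $c\le n\cdot\frac{\beta}{1-\beta}(v-c)$, whoever moves first (Corollary 3). Without contracts, the factor $n$ is replaced by $1$.

The impossibility in [1] corresponds to the point $S_0=S_1=0$ of this trade-off.

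## II. Trade over Many Rounds

### A. Specification of the Model

***Parties.*** There are $n\ge2$ risk-neutral parties with unlimited liquidity: Alice, Bob and $n-2$ witnesses. Each observes the entire history, on-chain and off-chain. A party's payoff is its net monetary income, plus the value of the goods for Alice, and minus their cost for Bob. All amounts are present values, and locking money is free.

***Shipments.*** In each of infinitely many rounds, Bob either ships ($1$) or withholds ($0$). The *record* $h\in\{0,1\}^*$ lists his decisions so far. Shipping at record $h$ costs Bob $c_h$ and gives Alice $v_h$. Its *surplus* is $v_h-c_h$. We assume
$$0\le c_h\le v_h,\qquad \sum_{t\ge0}\max_{|h|=t}v_h<\infty .$$

A *plan* is a set $\Pi$ of records at which Bob is to ship. Let $S_\Pi(h)$ be the total surplus from following $\Pi$, starting at $h$. Thus $S_\Pi(h)=v_h-c_h+S_\Pi(h1)$ for $h\in\Pi$, and $S_\Pi(h)=S_\Pi(h0)$ otherwise. We call $\Pi$ *supported* if
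$$c_h\le S_\Pi(h1)+(n-1)\,S_\Pi(h0)\qquad\text{for all }h\in\Pi. \tag{1}$$

***Schedule.*** Each round is a fixed finite sequence of events. One event is the shipping decision, and the others are *slots*. Each slot has an owner, who may deploy and fund any finite number of contracts there.

At least one slot precedes the shipping decision. The decision is followed instantly by a slot of the *fast party*, who is the same in all rounds. The timing assumption of [1] corresponds to Bob being fast. Every slot is followed by a *window*, an open time interval that lasts until the next event.

***Contracts.*** A contract acts at finitely many predetermined dates and may stop early. Its dates lie in windows, possibly of many different rounds. Coinciding dates are processed in order of deployment.

At each date, the contract either tosses a public coin with finitely many outcomes, or asks one party to choose from a finite list of messages. A message may carry a payment, but at least one message is free. The contract may then pay parties from its balance. Whatever it never pays out is burned.

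Its behavior may depend arbitrarily on its own transcript and on the current transcripts of all contracts deployed before it. It sees neither the shipments nor the contracts deployed after it.

***Equilibrium.*** A strategy maps each history to a finitely supported distribution over actions. A strategy profile is an *equilibrium* if two conditions hold after every history. First, each party's expected payoff up to the end of round $T$ converges as $T\to\infty$. Second, no party obtains a larger limit superior by changing its strategy. This is subgame perfection, phrased so as to allow unbounded stakes.

### B. Ledger Games

At any history, the remaining dates of the existing contracts form a finite perfect-information game $\Gamma$ with chance moves. We call it the *ledger game*. The payoff $u_j$ of party $j$ in $\Gamma$ is its net future income from these contracts. We use three quantities:

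- $W(\Gamma)$ is the largest expected value of $\sum_j u_j$ under joint play.
- $m_j(\Gamma)$ is the value of the zero-sum game in which $j$ maximizes $u_j$ and all others jointly minimize it.
- $G_i(\Gamma)=W(\Gamma)-\sum_{j\ne i}m_j(\Gamma)$ is what remains for $i$ when every other party gets its guarantee.

By backward induction, $W$ is attained by pure strategies, and both sides of each zero-sum game have pure optimal strategies. Free messages give $m_j\ge0$. Letting everyone play a guaranteeing strategy gives $\sum_jm_j\le W$. If neither of two ledger games reads the other, then $W$, $m_j$ and $G_i$ are additive over them, since each side can play optimally in the two games separately.

**Lemma 1.** *Consider an equilibrium and a history with ledger game $\Gamma$, after which the expected surplus is at most $s$. The continuation payoffs $V_j$ satisfy*
$$V_j\ge m_j(\Gamma)\ \text{ for all } j,\qquad \sum_jV_j\le W(\Gamma)+s. \tag{2}$$

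*Proof.* Party $j$ can play its guaranteeing strategy in $\Gamma$, send free messages to all later contracts, and never deploy or ship. This gives the first inequality. For the second, fix a horizon beyond the last date of $\Gamma$. The parties' expected total income from $\Gamma$ is at most $W(\Gamma)$. Later contracts have paid out no more than they have taken in, and shipments contribute at most $s$. ∎

## III. The Takeover Attack

### A. A Particular Attack on a Simple Escrow

Suppose that Alice has locked the price $x$ and must either release it to Bob or burn it. Bob withholds the good and offers her a bribe for releasing the money. If they have no future, any positive bribe works. If the future holds a surplus of $s$, Alice may be rewarded for refusing, but by no more than $s$. Bob should therefore be able to keep about $x-s$.

Two obstacles arise for general contracts. A long-lived contract may leave Alice in control of Bob's money, so that he would pay more than $s$ to placate her. Moreover, several parties might gain far more by refusing together than by refusing alone. The following contract removes both obstacles.

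### B. Specification of the Takeover Contract

Fix an attacker $i$, a ledger game $\Gamma$, and numbers $s,\varepsilon\ge0$. Set $b_j=m_j(\Gamma)+s+\varepsilon$ for $j\ne i$. Choose $M$ larger than every $b_j$ and every possible $|u_k|$, and let $K=(2n+1)M$. The attacker funds the contract with $2nK$.

Before any other contract acts, the parties $j\ne i$ are asked in turn to *join*, by paying $K$, or to *refuse*. We call this the *joining phase*. The *members* are the joiners together with $i$. A member is *obedient* if all its moves in $\Gamma$ follow the instructions below.

- **(a) Nobody refuses.** The instructions are a pure joint strategy attaining $W(\Gamma)$. Each obedient joiner $j$ receives $K+b_j-u_j$. The attacker receives the remaining balance.
- **(b) Exactly one party $j$ refuses.** The instructions are a pure joint strategy that holds $j$ to $m_j(\Gamma)$. Each obedient member $k$ receives $2K-u_k$. The rest is burned.
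- **(c) At least two parties refuse.** There are no instructions. Each joiner receives $2K$, and the rest is burned.

The payments are made just after the last date of $\Gamma$, in the same window, or just after the joining phase if $\Gamma$ is empty. The specified amounts lie in $[0,3K]$. Their number is at most $n-1$ and exceeds the number of joiners by at most one. Hence the contract is solvent.

**Lemma 2.** *Attach to each outcome of the joining phase a vector $V$ that satisfies (2) for the resulting game $\Gamma'$, which consists of $\Gamma$ and the takeover contract. Let $U_j$ be $V_j$ minus what $j$ paid into the takeover contract. Suppose that every choice in the joining phase maximizes the chooser's expected $U_j$. If $\varepsilon=0$, suppose also that indifferent parties join. Then everybody joins, $U_j\ge b_j$ for all $j\ne i$, and*
$$U_i\ge G_i(\Gamma)-(n-1)(s+\varepsilon).$$

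*Proof.* We first bound the payoffs in the three cases.

*Case (a).* An obedient joiner nets exactly $b_j$, whatever the others do. Hence $U_j\ge b_j$. The attacker nets
$$\sum_k u_k-\sum_{j\ne i}b_j+\sum_{j\ne i\text{ disobedient}}(K+b_j-u_j),$$
and each term of the last sum is at least $2nM$. Let the attacker obey, and let $q$ be the probability that some joiner disobeys. With the same coins, the play coincides with the fully obedient play unless someone disobeys. So $\mathbb E\sum_ku_k\ge W(\Gamma)-2nMq$. The attacker thus guarantees $W(\Gamma)-\sum_{j\ne i}b_j$, which is the claimed bound on $U_i$.

*Case (b).* By obeying, each member guarantees $2K$ in $\Gamma'$. In particular, each joiner $k$ has $U_k\ge K$. A disobedient member gets $u_k\le2K-2M$ in $\Gamma'$. Take any joint strategy, and let $q$ be the probability that some member disobeys. Comparing with the play in which all members obey gives $\mathbb E\,u_j\le m_j(\Gamma)+2Mq$. Therefore
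$$W(\Gamma')\le m_j(\Gamma)+2K(n-1).$$
By (2), the lone refuser has $U_j\le m_j(\Gamma)+s$.

*Case (c).* Each joiner guarantees $2K$ in $\Gamma'$, and so nets at least $K$. Also, $W(\Gamma')$ equals $W(\Gamma)$ plus $2K$ per joiner. By (2), each refuser gets at most $W(\Gamma)+s\le(n+1)M<K$.

Now consider a party that is asked after someone has refused. Joining gives it at least $K$ and refusing gives it less, so it joins. Hence a party $j$ that refuses first remains the only refuser, and gets at most $m_j(\Gamma)+s$. Joining gives it at least $\min(b_j,K)=m_j(\Gamma)+s+\varepsilon$. So nobody refuses, and case (a) applies. ∎

### C. A General Bound on Any Contracts

Fix an equilibrium. Let $s(h)$ be the supremum of the expected future surplus over all histories whose record is $h$. Then $s(h)\to0$ uniformly as $|h|\to\infty$.

Consider a shipping decision, on or off the equilibrium path, at which Bob ships with positive probability. Let $h$ be its record and $\Gamma$ its ledger game. Since contracts do not see shipments, the ledger game is still $\Gamma$ after either choice.

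Suppose that Bob is fast. After shipping, his continuation payoff is at most $G_{\rm Bob}(\Gamma)+s(h1)$, by Lemma 1. After withholding, he can deploy the takeover contract with $s=s(h0)$ and any $\varepsilon>0$. By Lemmas 1 and 2, this gives him at least $G_{\rm Bob}(\Gamma)-(n-1)(s(h0)+\varepsilon)$. Since shipping is optimal,
$$c_h\le s(h1)+(n-1)\,s(h0). \tag{3}$$

Suppose instead that another party $f$ is fast. After a shipment, $f$ can deploy the takeover contract, so $V_f\ge G_f(\Gamma)-(n-1)s(h1)$. By (2), this leaves Bob at most $m_{\rm Bob}(\Gamma)+n\,s(h1)$. After withholding, he gets at least $m_{\rm Bob}(\Gamma)$. Hence
$$c_h\le n\,s(h1). \tag{4}$$

Let $\Pi$ be the set of records that satisfy both the applicable inequality, (3) or (4), and $v_h-c_h+s(h1)\ge s(h0)$. For $h\in\Pi$, we have $s(h)\le v_h-c_h+s(h1)$. For $h\notin\Pi$, either Bob never ships at $h$ or $v_h-c_h+s(h1)<s(h0)$. In both cases $s(h)\le s(h0)$.

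Iterating these bounds and using $s\to0$ gives $s\le S_\Pi$. So the applicable inequality remains true on $\Pi$ with $S_\Pi$ in place of $s$. This proves our first theorem.

**Theorem 1.** *In the model of Section II, suppose that Bob is fast. Then the expected surplus of every equilibrium is at most $S_\Pi(\emptyset)$ for some supported plan $\Pi$. If another party is fast, the same holds with (1) replaced by $c_h\le n\,S_\Pi(h1)$ for all $h\in\Pi$.*

## IV. An Escrow that Attains the Bound

### A. Specification of the Escrow

The escrow has a *unit* $\sigma\ge0$ and entry fees $e_j$, possibly negative, with $\sum_je_j\ge(n-1)\sigma$. It reads no other contract. The $n-1$ parties other than Bob are its *voters*.

1. **Funding.** The parties with positive fees are asked in turn to pay. If one declines, the escrow refunds the others and stops. Otherwise it pays out the negative fees, keeps a pot of $(n-1)\sigma$, and burns any excess.
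2. **Delivery.** Bob makes his shipping decision.
3. **Voting.** The voters are asked in turn to *approve* or *object*. Each approval immediately sends $\sigma$ from the pot to Bob. The first objection ends the vote and opens a dispute. If all approve, the escrow stops.
4. **Dispute.** The *participants* are the objector, the voters who have not yet been asked, and Bob. Starting with the objector, each participant names another participant. Whoever repeats a name that has already been given receives $\sigma$. The rest of the pot is burned.

A dispute with $r+1$ participants has a pot of $r\sigma$. Nobody can name himself, so at least two different names occur, and at most $r-1$ payments are made. Hence *every dispute burns at least $\sigma$*. The objector receives nothing from the dispute, since he speaks first.

For $n=2$, this is the release-or-burn escrow of Section III-A.

### B. A Defense Against Every Auxiliary Contract

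Suppose that a party $i$ has misbehaved. Define the *target* of a dispute to be $i$ if $i$ is a participant, and Bob otherwise. In the *rewarded escrow against $i$*, the first participant to name the target gets an additional payoff of $\sigma$. The contract does not know the target. The reward will be delivered through the terms of future trade.

Although there is only one reward, it forces an attacker to pay every victim in full.

**Lemma 3.** *Let $Z$ be the remainder of a funded escrow, rewarded against $i$. Suppose that either nobody has objected so far or $i$ has just objected. Then $G_i(Z)\le0$.*

*Proof.* Let the pot be $r\sigma$. We may assume $r\ge1$. A reward arises only in a dispute, and a dispute burns at least $\sigma$. So $W(Z)\le r\sigma$. It suffices to find $r$ parties other than $i$ who can each guarantee $\sigma$.

Any participant other than the target gets $\sigma$ by naming the target. He gets it as the reward if he is the first to do so, and from the pot otherwise. If $i$ has just objected, the other $r$ participants are therefore the required parties.

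Otherwise, $r$ voters have yet to vote. Each of them other than $i$ can ensure that he is a participant, by objecting if asked, and he is then not the target. If $i$ is not among these voters, we have found $r$ parties.

If $i$ is among them, we have found $r-1$ parties, and Bob is the last. Indeed, if the next voter approves, Bob receives $\sigma$. If the next voter objects, then $i$ is the target, and Bob gets $\sigma$ by naming $i$. ∎

### C. The Equilibrium

It remains to show that the rewards are credible, even when auxiliary contracts last for many rounds and are attacked in turn. Fix a plan $\Pi$ and write $S=S_\Pi$. For every $h\in\Pi$, fix a unit $\sigma_h$ with
$$0\le\sigma_h\le S(h0),\qquad c_h\le S(h1)+(n-1)\sigma_h. \tag{5}$$

Each round has a designated *opening slot* before its shipping decision. The escrow is deployed there and funded in the window that follows. We treat two timing regimes.

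- **(A) Bob is fast.** The opening slot is the last slot before the shipping decision. The vote and the dispute take place in the window after Bob's fast slot.
- **(B) $\sigma_h\le S(h1)$ for all $h\in\Pi$.** The fast party and the opening slot are arbitrary. The dates of the vote and the dispute may be spread in any way between the shipping decision and the end of the round.

***Step 1: Prescribed Play.*** The strategies keep track of a *mode* and a *side game* $\Delta$. The mode is either *running*, or *idle* with a *promise* $\rho\in\mathbb R^n_{\ge0}$ of shares in future surplus. The side game consists of all live contracts other than a running escrow. Any rewards attached to them count as payoffs in $\Delta$.

Initially, $\Delta$ is empty, the mode is idle, and $\rho$ is any split of $S(\emptyset)$. The parties act as follows.

- At every slot where $\Delta$ is nonempty, the owner deploys a takeover contract for $\Delta$ with $s=\varepsilon=0$. This contract becomes part of $\Delta$. It can compute any rewards from the transcript.
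- At the opening slot of a round with record $h\in\Pi$, the owner also deploys the escrow, and the mode becomes running. The unit is $\sigma_h$ and the fees are $e_j=g_j-\rho_j$, where
$$g_{\rm Alice}=v_h,\qquad g_{\rm Bob}=(n-1)\sigma_h+S(h1)-c_h,\qquad g_j=0\text{ for witnesses}.$$
- In running mode, everyone pays, Bob ships, and every voter approves. The mode then becomes idle, with a promise of $S(h1)$ to Bob and $0$ to the others.
- In idle mode, Bob withholds.

Moves inside $\Delta$ are specified in Step 3.

***Step 2: Reactions to Departures.*** If the owner of a slot departs from the prescription, everything he deploys there becomes part of $\Delta$. Two kinds of departure affect the mode or the promise.

- The mode becomes idle with $\rho=0$ if the owner of the opening slot departs when $h\in\Pi$, if a party declines to fund, or if Bob ships in idle mode.
- A *breach* is a departure at a slot, at the shipping decision or at a vote, made while a funded escrow is running. After a breach by $i$, the mode becomes idle with $\rho=0$, and the remainder of the escrow moves into $\Delta$. It is rewarded against $i$, unless we are in regime (A) and Bob has already shipped in this round.

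When a party earns a reward, $\sigma_h$ is added to its promise.

We check that $\sum_j\rho_j\le S(h)$ holds whenever a round starts with record $h$. Prescribed play and resets to zero preserve this. A round creates at most one reward, which is earned within that round and added to a zero promise. In regime (B), we have $\sigma_h\le\min(S(h0),S(h1))$. In regime (A), no slot or vote lies between funding and the shipping decision. So the only rewarded breach is withholding, and $\sigma_h\le S(h0)$.

It follows that $\sum_je_j=(n-1)\sigma_h+S(h)-\sum_j\rho_j$ always covers the pot.

***Step 3: Play in the Side Game.*** We define a value vector $D(\Delta)$, which depends only on $\Delta$ and the time. At a slot of party $i$, set
$$D_i=G_i(\Delta),\qquad D_j=m_j(\Delta)\ \text{ for } j\ne i .$$
Between slots, define $D$ and the moves in $\Delta$ by backward induction from the next slot. Each party maximizes its payoffs in $\Delta$ until that slot, plus its value there. Ties go to the first optimal message in the list, and takeover contracts list "join" first. Three properties follow.

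- **(D1)** At all times, $D_j\ge m_j(\Delta)$ for every $j$, and $\sum_jD_j\le W(\Delta)$. These inequalities hold at slots and are preserved by each step of backward induction. In particular, $0\le D_i\le G_i(\Delta)$ for every $i$.
- **(D2)** The prescribed takeover yields exactly the vector assigned to the slot, net of the owner's deposit. Indeed, (D1) lets us apply Lemma 2 with $s=0$. So each party gets at least its assigned value, while the total is at most $W(\Delta)$.
- **(D3)** $D$ is additive over two games that do not read each other. This holds at slots. Between slots, the other game adds the same vector to every option of the mover, so the same message is chosen.

A running escrow and $\Delta$ never read each other. Older contracts cannot read the escrow, and the prescribed takeovers do not.

***Step 4: No Single Departure Pays.*** In idle mode, let $R=\rho$. In running mode, let $R_j$ be what $j$ has yet to obtain in this round under prescribed play, counting fees, the shipment, approvals and the final promise.

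Before $j$'s fee is settled, $R_j=\rho_j$. From then until the shipment, $R_j=g_j$. After the shipment, $R_{\rm Bob}$ is the remaining pot plus $S(h1)$, and all other entries are zero. By (5), $R\ge0$ throughout.

Put $V=D+R\ge0$. Under each prescribed action and each coin toss, $V$ equals the expectation of the immediate payoff plus the next value of $V$. This follows from the definitions and (D2). An earned reward merely passes from $D$ to $R$. We now check that no other action gives the mover $i$ more than $V_i$.

1. *A move in $\Delta$.* The prescribed move is optimal by Step 3. The move affects $R$ only through rewards, which $D$ already counts.

2. *Declining to fund, or shipping in idle mode.* This brings $i$ no income, leaves $D$ unchanged, and sets $R_i$ to zero.

3. *A departure at a slot.* Let $Z$ be the escrow that moves into $\Delta$ if this is a breach, and the empty game otherwise. The other parties can send free messages to $i$'s new contracts, so each $j\ne i$ still guarantees $m_j(\Delta)+m_j(Z)$. The new contracts raise $W$ by at most $i$'s deposit. By (D1), his new side value, net of the deposit, is at most
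$$G_i(\Delta)+G_i(Z)=D_i+G_i(Z).$$
If $Z$ is empty or rewarded, then $G_i(Z)\le0$ by Lemma 3, and $R_i$ does not increase. Otherwise we are in regime (A), and $i$ is Bob, who has just shipped. Then $G_i(Z)\le(n-1)\sigma_h\le R_i$, and $R_i$ drops to zero.

4. *Withholding or objecting in running mode.* Party $i$ gives up $R_i\ge0$. By (D3), his side value changes by $D_i(Z)$, where $Z$ is the remainder of the escrow. If $Z$ is rewarded, then $D_i(Z)\le G_i(Z)\le0$. Otherwise $i$ is an objector in regime (A). The dispute then ends before the next slot and pays him nothing, so $D_i(Z)=0$.

***Step 5: No Sequence of Departures Pays.*** Start at any history, and let $j$ use any strategy against the prescribed play of the others. The play up to the end of round $T$ forms a finite tree. Applying Step 4 along this tree gives
$$\mathbb E[\text{payoff of $j$ through round }T]+\mathbb E[V_j\text{ after round }T]\le V_j ,$$
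with equality if $j$ follows the prescription. Since $V\ge0$, no strategy has a limit superior above $V_j$.

Under prescribed play, each takeover ends in the same window as the game it takes over. So $\Delta$ is empty after a bounded number of rounds. From then on, $V$ at the end of a round is the promise, which tends to zero by Step 2. The prescribed payoffs therefore converge to $V$, and the profile is an equilibrium.

On its path, $\Delta$ stays empty and every round starts with $\sum_j\rho_j=S(h)$, so nothing is burned. We have proved the following theorem.

**Theorem 2.** *In the model of Section II, let a plan $\Pi$ and units $\sigma_h$ satisfy (5), and assume regime (A) or (B). Then every split of $S_\Pi(\emptyset)$ into nonnegative shares is the payoff vector of an equilibrium. On its path, Bob follows $\Pi$, the only contracts deployed are the escrows of Section IV-A, and no money is burned.*

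*In particular, if Bob is fast, every supported plan is carried out in some equilibrium (take $\sigma_h=S_\Pi(h0)$), and the first bound of Theorem 1 is tight.*

## V. Which Sales Are Possible

If $S_\Pi(h0)=S_\Pi(h1)=0$, both conditions of Theorem 1 allow $h\in\Pi$ only when $c_h=0$. Backward induction thus extends the conclusion of [1] to any number of witnesses and any finite interleaving of shipments with contracts.

**Corollary 1 (Bounded horizon).** *Suppose that $v_h=0$ for all sufficiently long $h$, and that $c_h>0$ whenever $v_h>0$. Then every equilibrium has zero surplus, for any $n$ and any fast party.*

From now on, let $0<c<v$ and $0<\beta<1$. A *single good with retries* has $(c_h,v_h)=(\beta^tc,\beta^tv)$ at $h=0^t$, and $(0,0)$ at all other records. At $h=0^t$, every plan has $S_\Pi(h1)=0$ and $S_\Pi(h0)\le\beta^{t+1}(v-c)$. Equality holds for $\Pi=\{0^t:t\ge0\}$. Theorem 1 and regime (A) of Theorem 2 give the next result.

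**Corollary 2 (Single good with retries).** *If Bob is fast and $c\le(n-1)\beta(v-c)$, then the good is delivered in the first round in some equilibrium. If the inequality fails, or another party is fast, then it is delivered in no equilibrium.*

For example, let $n=2$, $c=1$, $v=4$ and $\beta=0.9$. Alice locks a price of $\sigma=2$, and Bob locks nothing. Suppose that Bob withholds the good and offers a bribe for her approval. Objecting earns her a share worth $2$ in the replacement sale, whose surplus is $2.7$. Approving earns her no share. Bob must therefore return the entire price to win her approval, whereas shipping earns him $1$. This does not contradict [1], where the parties have no payoffs from later trade.

*Repeated sales* have $(c_h,v_h)=(\beta^{|h|}c,\beta^{|h|}v)$ at every record. Here $S_\Pi(h0)$ and $S_\Pi(h1)$ are at most $\beta^{|h|+1}(v-c)/(1-\beta)$, with equality for the plan that always ships. Regime (B) applies to this plan.

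**Corollary 3 (Repeated sales).** *For any schedule and any fast party, if*
$$c\le n\cdot\frac{\beta}{1-\beta}\,(v-c),$$
*then every order is delivered in some equilibrium. Otherwise, no order is delivered in any equilibrium.*

For instance, when $v=1.25\,c$, voluntary payments require $\beta\ge4/5$. A two-party escrow lowers the threshold to $2/3$, and two bribable witnesses lower it to $1/2$. Larger deposits do not lower it further.

***Assumptions.*** The results depend on the model in the following ways.

- **Timing.** In regime (A), only Bob can deploy a contract while the escrow is funded. This is the threat model of [1]. Corollary 2 shows that his priority is necessary for a single good. Repeated sales do not need it.
- **Later contracts are invisible.** This models the use of fresh pseudonyms. Theorem 1 uses it because the escrow cannot detect the takeover. Theorem 2 uses it because an auxiliary contract cannot detect the next sale.
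- **Perfect information.** As in the general argument of [1], strategies are functions of the public history. We do not treat sealed moves, secret deployments or lost parcels. The witnesses must be distinct parties who really observe delivery.
- **Liquidity.** The takeover asks its victims to lock money, which the attack of [1] does not.
- **Equilibrium selection.** Theorem 2 is an existence result. An equilibrium without trade also exists (take $\Pi=\emptyset$). Some incentives in our equilibrium are weak, and we do not claim that its off-path promises survive a joint renegotiation of future trade.

## VI. Conclusion

We studied auxiliary contract attacks on escrows when the parties may trade again. On a public sequential ledger whose contracts terminate and cannot read later ones, and with the seller moving first, the enforceable cost of a shipment is exactly $S_1+(n-1)S_0$. The takeover contract imposes this limit on all contracts of the model, and a short voting escrow attains it. The impossibility of [1] thus extends to every bounded horizon, but can fail once a sale may be retried indefinitely. Whether the same limit holds with secret deployments or imperfectly observed delivery remains open.

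## References

[1] A. K. Goharshady, "Irrationality, extortion, or trusted third-parties: Why it is impossible to buy and sell physical goods securely on the blockchain," *IEEE Blockchain*, 2021. arXiv:2110.09857.

[2] A. Asgaonkar and B. Krishnamachari, "Solving the buyer and seller's dilemma: A dual-deposit escrow smart contract for provably cheat-proof delivery and payment for a digital good without a trusted mediator," arXiv:1806.08379, 2018.

[3] N. I. Schwartzbach, "An incentive-compatible smart contract for decentralized commerce," arXiv:2008.10326, 2020.

[4] M. Hall-Andersen and N. I. Schwartzbach, "Game theory on the blockchain: A model for games with smart contracts," *SAGT*, 2021.

[5] D. Landis and N. I. Schwartzbach, "Which games are unaffected by absolute commitments?" *AAMAS*, 2024. arXiv:2305.04373.

[6] G. Salizzoni, D. Mergoni Cecchelli, E. Plumb, M. Kamgarpour and G. Ashkenazi-Golan, "Refundable deposits: How to restore cooperation in finitely repeated games," arXiv:2608.27536, 2026.

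[7] J. Levin, "Relational incentive contracts," *American Economic Review* 93(3), 2003.

[8] R. Pitchford and C. M. Snyder, "A solution to the hold-up problem involving gradual investment," *Journal of Economic Theory* 114, 2004.

[9] Y.-K. Che and J. Sákovics, "A dynamic theory of holdup," *Econometrica* 72(4), 2004.

[10] E. Iossa and G. Spagnolo, "Contracts as threats: On a rationale for rewarding A while hoping for B," CEPR Discussion Paper 8195, 2011.

[11] J. Watson, D. A. Miller and T. E. Olsen, "Relational contracting, negotiation, and external enforcement," *American Economic Review* 110(7), 2020.

[12] D. Barron and Y. Guo, "The use and misuse of coordinated punishments," *Quarterly Journal of Economics* 136(1), 2021.

[13] D. Monderer and M. Tennenholtz, "$k$-implementation," *Journal of Artificial Intelligence Research* 21, 2004.

[14] V. Buterin, "The P + epsilon attack," Ethereum Foundation blog, 2015.

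[15] L. Breidenbach et al., "Chainlink 2.0: Next steps in the evolution of decentralized oracle networks," white paper, 2021.
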